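# Equality between Contraction Coefficients for Zero-Field GHS Ferromagnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction coefficient of a source-channel pair for Kullback-Leibler (KL) divergence is at least the one for $\chi^2$-divergence, and is often larger. The two agree for doubly symmetric binary sources and for jointly Gaussian pairs. We show that both facts are cases of one theorem about ferromagnets. Consider finitely many real spins with non-negative pair interactions, no external field, and finite exponential moments. Suppose each single-spin measure is in the Griffiths-Hurst-Sherman (GHS) class: it is a symmetric two-point measure, or has a density $e^{-V}$ on a symmetric interval with $V$ even and $V'$ convex to the right of the origin. We prove that a weighted sum of the KL divergences of the single-spin marginals is always bounded by the joint KL divergence exactly when the same is true for $\chi^2$-divergence. Hence, any two spins have equal KL and $\chi^2$ contraction coefficients, and they satisfy Nelson's hypercontractive inequality with maximal correlation in place of correlation. In particular, the two coefficients agree for every GHS source in additive Gaussian noise of any variance. They never agree for a non-Gaussian source whose even $C^2$ potential has concave derivative on $[0,\infty)$. The main tool is a non-linear extension of the GHS inequality.

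**Contents.** I. Introduction. II. Overview of Contraction Coefficients and Ferromagnets. III. Main Results and Discussion. IV. Proof of the Non-Linear GHS Inequality. V. Proofs of Equality between Ribbons and Contraction Coefficients. VI. Proof of the Gaussian Noise Dichotomy. VII. Conclusion. Appendices A–C.

## I. Introduction

For a fixed source and channel, the best constant $\eta_{\chi^2}$ in the strong data processing inequality for $\chi^2$-divergence is the squared norm of a linear operator. The best constant $\eta_{\mathsf{KL}}$ for KL divergence is the value of a non-concave optimization problem. Makur and Zheng [1] bound the second by a multiple of the first on finite alphabets. They also record cases of equality. One is the erasure channel, which scales every divergence by the same factor. Two others are the doubly symmetric binary source (DSBS) [2] and the Gaussian source in Gaussian noise [3], for which they give a proof based on the entropy power inequality.

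This paper asks what these last two examples have in common, and whether the second needs a Gaussian source. Up to a change of sign, both joint laws have the form $e^{Jxy}\mu(dx)\nu(dy)$, where $J\ge0$ and the measures $\mu,\nu$ satisfy the GHS inequality of statistical mechanics. We prove that this structure alone forces $\eta_{\mathsf{KL}}=\eta_{\chi^2}$. The result extends to any finite number of such spins with non-negative interactions and no field, and it determines their whole hypercontractivity ribbon.

### A. Outline

Section II collects definitions and earlier work. Section III states and discusses the results. Section IV proves the correlation inequality on which they rest, and section V derives the equalities from it. Section VI treats additive Gaussian noise. Section VII lists open problems. Two technical steps and two counterexamples are in the appendices.

## II. Overview of Contraction Coefficients and Ferromagnets

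### A. Contraction Coefficients of Source-Channel Pairs

For probability measures $R\ll P$, let $D(R\|P)=\mathbb E_R[\log\frac{dR}{dP}]$ and $\chi^2(R\|P)=\mathbb E_P[(\frac{dR}{dP}-1)^2]$. Both are $+\infty$ if $R\not\ll P$. Given a source $P_X$ and a channel $P_{Y|X}$, write $R_Y$ for the output law under the input law $R_X$, and set
$$\eta_{\mathsf{KL}}(P_X,P_{Y|X})\triangleq\sup_{R_X:\,0<D(R_X\|P_X)<\infty}\frac{D(R_Y\|P_Y)}{D(R_X\|P_X)}.\tag{1}$$
The coefficient $\eta_{\chi^2}$ is defined likewise. Following [1], the *power constrained* coefficient $\eta^{(\theta)}_{\mathsf{KL}}$ is (1) with the additional constraint $\mathbb E_{R_X}[X^2]\le\theta$.

The *maximal correlation* $\rho(X;Y)$ is the supremum of the correlations between square integrable functions of $X$ and of $Y$. On arbitrary alphabets [5],
$$\rho^2(X;Y)=\eta_{\chi^2}(P_X,P_{Y|X})\le\eta_{\mathsf{KL}}(P_X,P_{Y|X}).\tag{2}$$
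The inequality can be strict, and $\eta_{\mathsf{KL}}$ need not be symmetric in $X$ and $Y$ [4]. On finite alphabets, $\eta_{\mathsf{KL}}\le\eta_{\chi^2}/\min_xP_X(x)$ [1]. Related bounds appear in [6], [7], [8]. A bound of this form says nothing about a continuous source.

For the channel $Y=X+W$, with $W\sim\mathcal N(0,\sigma^2)$ independent of $X$, Klartag and Ordentlich [9, Theorems 1.1 and 1.6] prove that
$$\eta_{\chi^2}\le\frac1{1+\sigma^2/C_{\mathsf P}},\qquad\eta_{\mathsf{KL}}\le\frac1{1+\sigma^2/C_{\mathsf{LS}}}.\tag{3}$$
Here $C_{\mathsf P}$ and $C_{\mathsf{LS}}$ are the Poincaré and logarithmic Sobolev constants of $P_X$, normalized to equal $1$ for $\mathcal N(0,1)$.

### B. Ribbons

Let $(X_1,\dots,X_n)$ have law $P$ and marginals $P_i$. Consider the inequality
$$\sum_i\lambda_iD(R_i\|P_i)\le D(R\|P)\quad\text{for all }R.\tag{4}$$
The weights $\lambda\in[0,1]^n$ that satisfy (4) form the *hypercontractivity ribbon* of $P$. The name reflects the duality between (4) and Hölder-type inequalities [10], [11]. Replacing $D$ by $\chi^2$ gives the *maximal correlation ribbon* of Beigi and Gohari [10], which contains the first.

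The two ribbons coincide for the DSBS by the Bonami-Beckner inequality [12], [13]. They coincide for Gaussian vectors by Nelson's theorem [14] and its multivariate form [15]. Other known cases come from semigroups with much symmetry, such as those on spheres [16] and cycles [17].

### C. Ferromagnets

**Definition 1** (GHS Class [20], [21]). The class $\mathcal G$ consists of the positive multiples of the following measures on $\mathbb R$:

1. $\delta_{-r}+\delta_r$, where $0<r<\infty$.
2. $e^{-V(x)}\mathbf 1_{(-r,r)}(x)\,dx$, where $0<r\le\infty$, the function $V$ is even and $C^1$ on $(-r,r)$, and $V'$ is convex on $[0,r)$.

This class contains the centered Gaussian and uniform laws, the densities $e^{-|x|^\beta}$ for $\beta\ge2$, the double wells $e^{-x^4+cx^2}$, and symmetric mixtures of two Gaussians with opposite means. It is closed under multiplication by $e^{cx^2}$, and under restriction to symmetric intervals of positive mass.

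**Definition 2** (GHS Ferromagnet). Let $\mu_1,\dots,\mu_n\in\mathcal G$, and let $J$ be a symmetric matrix with non-negative entries and zero diagonal. For a field $a\in\mathbb R^n$, set
$$P_a(dx)\triangleq\frac1{Z(a)}\exp\Big(a\cdot x+\sum_{j<k}J_{jk}x_jx_k\Big)\prod_j\mu_j(dx_j).\tag{5}$$
If the normalizing constant $Z(a)$ is finite for all $a$, we call the zero-field law $P=P_0$ a *GHS ferromagnet*. Its coordinates are called *spins*.

We write $\mathbb E_a$ and $\operatorname{Cov}_a$ for moments under $P_a$, and $J_i=(J_{ik})_{k\ne i}$. Inequalities and absolute values of vectors and matrices are entry-wise. A function $h$ has *linear growth* if $|h(x)|\le K(1+|x|)$ for some $K$.

**Proposition 1** (Classical Correlation Inequalities). *A GHS ferromagnet has the following properties.*

1. *(FKG [22], [23]) Let $F(x)=\sum_jf_j(x_j)$, where each $f_j$ has linear growth, and let $a\in\mathbb R^n$. Under the law proportional to $e^FP_a$, square integrable functions that are non-decreasing in each coordinate are non-negatively correlated.*
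2. *(Griffiths [23]) If $a\ge0$, and $\phi$ is odd, has linear growth, and is non-negative on $[0,\infty)$, then $\mathbb E_a[\phi(X_j)]\ge0$.*
3. *(GHS [18], [20], [21]) If $a\ge0$, all third partial derivatives of $\log Z$ at $a$ are non-positive.*

Part 2 is the first Griffiths inequality for the signs of the spins, conditioned on their absolute values. We will use part 3 only for $n=1$.

## III. Main Results and Discussion

The results answer four questions.

1. *Is there one reason for equality in the binary and Gaussian examples?*
 Yes. The two ribbons coincide for every GHS ferromagnet (Theorem 2).
2. *Does this determine other KL contraction coefficients?*
 Yes. It reduces to a linear problem both the coefficient between any two spins and the best constant in the subadditivity of KL divergence (Corollaries 3 and 4).
3. *Does the Gaussian noise theorem of [1] need a Gaussian source?*
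 No. It holds for every GHS source, with or without the power constraint. It fails for non-Gaussian sources when the convexity condition is reversed (Theorem 5).
4. *Why do local perturbations of the source suffice?*
 Along a suitable cone of tilts, the odd part of the non-linear response is at most that of the linear response (Theorem 6).

### A. Equality between Ribbons

**Theorem 2** (Equality between Ribbons). *Let $P$ be a GHS ferromagnet, let $S\subseteq\{1,\dots,n\}$ be non-empty, and let $p_i\in[1,\infty)$ for $i\in S$. The following statements are equivalent.*

1. *$\sum_{i\in S}p_i^{-1}\chi^2(R_i\|P_i)\le\chi^2(R\|P)$ for every probability measure $R$.*
2. *$\mathbb E\big[(\sum_{i\in S}g_i(X_i))^2\big]\le\sum_{i\in S}p_i\,\mathbb E[g_i(X_i)^2]$ for all odd $g_i\in L^2(P_i)$.*
3. *$\mathbb E\big[\prod_{i\in S}|u_i(X_i)|\big]\le\prod_{i\in S}\|u_i(X_i)\|_{p_i}$ for all $u_i\in L^{p_i}(P_i)$.*
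4. *$\sum_{i\in S}p_i^{-1}D(R_i\|P_i)\le D(R\|P)$ for every probability measure $R$.*

The proof is in subsection V-B. The new implication is $2\Rightarrow3$, and the others are standard. Three remarks are in order.

Firstly, the theorem restricts neither the interaction graph nor the strength of the interactions. The law $P$ need not be log-concave, and discrete and continuous spins may be mixed. The Ising and lattice $\varphi^4$ models are covered at all temperatures. Two binary spins give the Bonami-Beckner inequality, and two Gaussian spins give Nelson's. Our proof uses neither.

Secondly, the list may be extended by the same inequality for the Hellinger divergence $\mathcal H_\alpha$ of any order $\alpha\in(1,2)$, which has generator $(t^\alpha-1)/(\alpha-1)$. Comparing second derivatives of generators gives
$$\mathcal H_\alpha(R\|P)=c_\alpha\int_0^\infty s^{\alpha-2}(1+s)\,D\Big(\frac{R+sP}{1+s}\Big\|P\Big)\,ds,\qquad c_\alpha>0.$$
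So statement 4 implies the inequality for $\mathcal H_\alpha$. That inequality implies statement 1 by the perturbation used in subsection V-B.

Thirdly, none of the three structural hypotheses can simply be dropped. Appendix C gives counterexamples with an external field and with negative interactions. Part 2 of Theorem 5 gives counterexamples with an even single-spin measure outside $\mathcal G$.

### B. Equality between Contraction Coefficients

**Corollary 3** (Two Spins). *Let $X$ and $Y$ be two distinct spins of a GHS ferromagnet, and let $\rho=\rho(X;Y)$. Then*
$$\eta_{\mathsf{KL}}(P_X,P_{Y|X})=\eta_{\mathsf{KL}}(P_Y,P_{X|Y})=\rho^2.$$
*Moreover, for $1<p\le q<\infty$, the inequality $\|\mathbb E[u(X)|Y]\|_q\le\|u(X)\|_p$ holds for all $u$ if and only if $p-1\ge\rho^2(q-1)$.*

The two spins need not interact directly. For such pairs, the linear bound sought in [1] holds with constant $1$.

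**Corollary 4** (Sharp Subadditivity). *For a GHS ferromagnet $P$, the smallest $C$ such that $\sum_{i=1}^nD(R_i\|P_i)\le C\,D(R\|P)$ for all $R$ is*
$$\sup_{g_1,\dots,g_n\ \mathrm{odd}}\frac{\mathbb E[(\sum_ig_i(X_i))^2]}{\sum_i\mathbb E[g_i(X_i)^2]}.$$
*If all spins take the values $\pm1$, this is the largest eigenvalue $\lambda_{\max}$ of their covariance matrix.*

Inequalities of this type are studied under the names entropic independence and approximate subadditivity. The general criteria in [25], [26] require spectral bounds under all external fields or all pinnings. Corollary 4 uses only the zero-field law, and its constant is exact.

For spins $\pm1$, Newman's Gaussian bound on $Z$ [24] gives $\frac12\sum_i(\mathbb E_RX_i)^2\le\lambda_{\max}D(R\|P)$. This is what Corollary 4 becomes after Pinsker's inequality is applied to each term.

### C. Sources in Additive Gaussian Noise

**Theorem 5** (Gaussian Noise Dichotomy). *Let $Y=X+W$, where $W\sim\mathcal N(0,\sigma^2)$ is independent of $X$ and $\sigma^2>0$.*

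1. *If $P_X\in\mathcal G$, then for every $\theta\ge\mathbb E[X^2]$,*
$$\eta_{\mathsf{KL}}(P_X,P_{Y|X})=\eta^{(\theta)}_{\mathsf{KL}}(P_X,P_{Y|X})=\eta_{\mathsf{KL}}(P_Y,P_{X|Y})=\eta_{\chi^2}(P_X,P_{Y|X}).$$
2. *Suppose $P_X=e^{-V(x)}dx$, where $V\in C^2(\mathbb R)$ is even and $V''$ is non-increasing and non-constant on $[0,\infty)$. Let $\kappa=\lim_{x\to\infty}V''(x)$. Then*
$$\eta_{\chi^2}(P_X,P_{Y|X})<\eta_{\mathsf{KL}}(P_X,P_{Y|X})=\frac1{1+\kappa\sigma^2}.$$

This is proved in section VI. Among even $C^2$ potentials with $V''$ monotone on $[0,\infty)$, equality therefore holds exactly when $V''$ is non-decreasing. The Gaussian source of [1], [3], for which $V''$ is constant, is the borderline case.

For sources in $\mathcal G$, part 1 closes the gap between the lower bound (2) and the upper bound (3) on $\eta_{\mathsf{KL}}$. To our knowledge, the equality is new even for a uniform source.

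### D. A Non-Linear GHS Inequality

Let $\mathcal C$ be the cone of $C^1$ functions $h:\mathbb R\to\mathbb R$ with linear growth such that
$$0\le h'(x)\le h'(\tilde x)\qquad\text{whenever }|\tilde x|\le x.$$
Every member of $\mathcal C$ is non-decreasing on $\mathbb R$ and concave on $[0,\infty)$. For $H(x)=\sum_jh_j(x_j)$, define the non-linear and linear responses
$$\Lambda_H(a)\triangleq\log\mathbb E_a[e^{H(X)}],\qquad M_H(a)\triangleq\mathbb E_a[H(X)].$$

**Theorem 6** (Non-Linear GHS Inequality). *For every GHS ferromagnet, all $h_1,\dots,h_n\in\mathcal C$, and all fields with $|\tilde a|\le a$,*
$$0\le\nabla\Lambda_H(a)\le\nabla\Lambda_H(\tilde a),\tag{6}$$
$$\Lambda_H(a)-\Lambda_H(-a)\le M_H(a)-M_H(-a).\tag{7}$$

Taking $H=\epsilon x_k$ in (6) and letting $\epsilon\to0$ gives
$$\operatorname{Cov}_a(X_j,X_k)\le\operatorname{Cov}_{\tilde a}(X_j,X_k)\qquad\text{for }|\tilde a|\le a.\tag{8}$$
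This is Lebowitz's form of the GHS inequality [19], [20]. For non-linear $h_j$, the measure $e^{h_j}\mu_j$ is in general not an even measure tilted by a field, so the classical inequality does not apply to it.

Our proof runs a heat flow at one spin at a time. The closest method we know is that of Abdelghani, Bauerschmidt, Bodineau, and Dagallier [27]. They use a maximum principle for a related flow to prove $\operatorname{Cov}_a\le\operatorname{Cov}_0$ for all $a$ in the GHS class, and they note that their method also yields the GHS inequality. We use the reflection coupling of Lindvall and Rogers [28]. Conforti [29] has used this coupling to propagate weak convexity along Hamilton-Jacobi-Bellman equations.

## IV. Proof of the Non-Linear GHS Inequality

Call a smooth function *tame* if all its derivatives of order at least one are bounded. Call a GHS ferromagnet *regular* if $\mu_j=e^{-V_j(x)}dx$ on $\mathbb R$, where $V_j(x)=\frac12\kappa_jx^2+U_j(x)$ with $U_j$ tame, and $\operatorname{diag}(\kappa)-J$ is positive definite.

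Appendix B reduces Theorem 6 to regular ferromagnets and tame $h_j$. We assume both in this section.

### A. Heat Flow at One Spin

Write $z=(y,b)\in\mathbb R\times\mathbb R^{n-1}$, with $b=(b_2,\dots,b_n)$. For $0<t\le1$, define
$$\Phi_t[G](z)=\int\frac{e^{-(y-x_1)^2/(2t)}}{\sqrt{2\pi t}}\,G(x)\exp\Big(\frac{x_1^2}2+\sum_{k\ge2}b_kx_k+\sum_{j<k}J_{jk}x_jx_k-\sum_jV_j(x_j)\Big)dx.$$
For $t=0$, replace the heat kernel by the point mass at $x_1=y$. Define three functions of $(t,z)$ by
$$\ell=\log\Phi_t[1],\qquad L=\log\frac{\Phi_t[e^H]}{\Phi_t[1]},\qquad M=\frac{\Phi_t[H]}{\Phi_t[1]}.$$

For $t>0$, let the superscript $t$ refer to the regular ferromagnet obtained by adding $1/t-1$ to $\kappa_1$. Then
$$\ell=\log Z^t(y/t,b)-\frac{y^2}{2t}-\frac12\log(2\pi t),\qquad L=\Lambda_H^t(y/t,b),\qquad M=M_H^t(y/t,b).\tag{9}$$
So $t=1$ corresponds to the original ferromagnet in the field $z$.

Let the superscript $0$ refer to the regular ferromagnet obtained by deleting the first spin, and to the functions $h_2,\dots,h_n$. Then, at $t=0$,
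$$\begin{aligned}\ell&=\tfrac12y^2-V_1(y)+\log Z^0(b+yJ_1),\\ L&=h_1(y)+\Lambda^0_H(b+yJ_1),\\ M&=h_1(y)+M^0_H(b+yJ_1).\end{aligned}\tag{10}$$
The terms with superscript $0$ are absent when $n=1$.

Let $\partial_k$ denote differentiation in the $k$th coordinate of $z$. Put
$$C_{jk}=\partial_j\partial_k\ell,\qquad w_k=\partial_kL,\qquad\mathcal L=\tfrac12\partial_1^2+(\partial_1\ell)\,\partial_1.$$

**Lemma 7** (Properties of the Flow). *The functions $\ell,L,M$ are smooth for $t>0$, and have the following properties.*

1. *On $[0,1]\times\mathbb R^n$, the function $\partial_1\ell$ is continuous, and $C_{jk}$, $w_k$, $\partial_1w_1$, and $L-M$ are continuous and bounded.*
2. *The function $\ell$ is even in $z$. Also, $w_k\ge0$ for all $k$, and $C_{1k}\ge0$ for $k\ge2$.*
3. *For $t>0$,*
$$\partial_tL=\mathcal LL+\tfrac12w_1^2,\qquad\partial_tM=\mathcal LM,\tag{11}$$
$$\partial_tC_{jk}=\mathcal LC_{jk}+C_{1j}C_{1k},\tag{12}$$
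$$\partial_tw_k=\mathcal Lw_k+w_1\partial_1w_k+C_{1k}w_1.\tag{13}$$

**Proof.** Smoothness follows by differentiating under the integral. Part 1 is proved in Appendix A.

The substitution $x\mapsto-x$ shows that $\ell$ is even. By the FKG inequality, both $\operatorname{Cov}_a(X_1,X_k)$ and
$$\partial_k\Lambda_H(a)=\operatorname{Cov}_a(X_k,e^H)/\mathbb E_a[e^H]$$
are non-negative for every $a$. With (9) and continuity, this proves part 2.

Each $\Phi_t[G]$ above solves $\partial_t\Phi=\frac12\partial_1^2\Phi$. This gives (11) and $\partial_t\ell=\frac12\partial_1^2\ell+\frac12(\partial_1\ell)^2$. Differentiating in $z$ gives (12) and (13). ∎

### B. Reflection Coupling

Fix fields $a=(a_1,b)$ and $\tilde a=(\tilde a_1,\tilde b)$ with $|\tilde a|\le a$ and $\tilde a_1<a_1$. Let the drift $\beta$ be either $\partial_1\ell$ or $\partial_1\ell+w_1$. By Lemma 7, it is continuous and uniformly Lipschitz in $y$. Given a standard Brownian motion $B$, solve for $0\le s\le1$
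$$d\xi_s=\beta(1-s,\xi_s,b)\,ds+dB_s,\qquad d\tilde\xi_s=\beta(1-s,\tilde\xi_s,\tilde b)\,ds-dB_s,$$
with $\xi_0=a_1$ and $\tilde\xi_0=\tilde a_1$. Let $\tau$ be the first time that $\xi_s=\tilde\xi_s$, or $1$ if they do not meet. For a function $u(t,z)$, write
$$\Delta_su=u(1-s,\tilde\xi_s,\tilde b)-u(1-s,\xi_s,b).$$

**Lemma 8** (Coupling and Comparison).

1. *Almost surely, $|\tilde\xi_s|\le\xi_s$ for all $s\le\tau$.*
2. *Let $u$ and $\psi$ be bounded and continuous on $[0,1]\times\mathbb R^n$. Suppose that, for $t>0$, $u$ is smooth and $\partial_tu=\frac12\partial_1^2u+\beta\,\partial_1u+\psi$. If $\Delta_\tau u\ge0$, and $\Delta_s\psi\ge c_s\Delta_su$ on $[0,\tau]$ for a bounded continuous adapted process $c$, then $\Delta_su\ge0$ on $[0,\tau]$ almost surely.*

**Proof.** The noise cancels in $\xi+\tilde\xi$. Writing $t=1-s$, we have
$$\begin{aligned}\frac d{ds}(\xi_s+\tilde\xi_s)&\ge\partial_1\ell(t,\xi_s,b)-\partial_1\ell(t,-\tilde\xi_s,-\tilde b)\\&\ge\partial_1\ell(t,\xi_s,b)-\partial_1\ell(t,-\tilde\xi_s,b)\\&\ge-\|C_{11}\|_\infty\,|\xi_s+\tilde\xi_s|.\end{aligned}$$
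The first line uses $w_1\ge0$ and the oddness of $\partial_1\ell$. The second uses $-\tilde b\le b$ and $C_{1k}\ge0$ for $k\ge2$. Since $a_1+\tilde a_1\ge0$, Grönwall's inequality gives $\xi_s+\tilde\xi_s\ge0$ for all $s$. Also, $\tilde\xi_s\le\xi_s$ up to time $\tau$. This proves part 1.

By Itô's formula, $\Delta_su$ has drift $-\Delta_s\psi$. Hence the process $\exp(\int_0^sc_r\,dr)\,\Delta_su$, stopped at $\tau$, has non-positive drift. It is bounded and continuous on $[0,1]$, so it is a supermartingale. Its terminal value is non-negative, so it is non-negative throughout. ∎

### C. Proof of Theorem 6

We prove (8), (6), and (7) in that order, each for all regular ferromagnets. Inequality (8) is known, but the coupling proves it in a few lines. Below, a tilde marks evaluation along the second path $(1-s,\tilde\xi_s,\tilde b)$.

**Step 1: Proof of (8).** We use induction on $n$ and, for fixed $n$, on the number of coordinates in which $a$ and $\tilde a$ differ. If this number is zero, there is nothing to prove. Otherwise, relabel so that $\tilde a_1<a_1$, and run the coupling with $\beta=\partial_1\ell$.

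We first check that $\Delta_\tau C_{jk}\ge0$ for all $j,k$.

- If $\tau<1$, then $\xi_\tau=\tilde\xi_\tau\ge0$. The two fields in (9) then differ in one fewer coordinate, and the induction hypothesis applies.
- If $\tau=1$, then $|\tilde b+\tilde\xi_1J_1|\le b+\xi_1J_1$. The induction hypothesis for $n-1$ spins compares the Hessians of $\log Z^0$ at these two fields. The claim follows from (10), because $J_1\ge0$ and $V_1''(\tilde\xi_1)\le V_1''(\xi_1)$. The last inequality is the GHS condition.

We now apply part 2 of Lemma 8 to (12) three times. Since
$$\Delta_s(C_{11}^2)=(\tilde C_{11}+C_{11})\,\Delta_sC_{11},$$
we get $\Delta_sC_{11}\ge0$. Next, for $k\ge2$,
$$\Delta_s(C_{11}C_{1k})=\tilde C_{1k}\,\Delta_sC_{11}+C_{11}\,\Delta_sC_{1k}\ge C_{11}\,\Delta_sC_{1k},$$
so $\Delta_sC_{1k}\ge0$. Finally, for $j,k\ge2$, we now have $\Delta_s(C_{1j}C_{1k})\ge0$, so $\Delta_sC_{jk}\ge0$. At $s=0$, these inequalities are (8).

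By (9) and continuity, it follows that
$$C_{jk}(t,z)\le C_{jk}(t,\tilde z)\qquad\text{for all }t\in[0,1]\text{ and }|\tilde z|\le z.\tag{14}$$

**Step 2: Proof of (6).** Non-negativity was shown in Lemma 7. For the second inequality, we use the same induction, now with $\beta=\partial_1\ell+w_1$.

If $\tau<1$, then (9) and the induction hypothesis give $\Delta_\tau w_k\ge0$. If $\tau=1$, then (10) gives
$$w_1=h_1'(y)+J_1\cdot\nabla\Lambda_H^0(b+yJ_1),\qquad w_k=\partial_k\Lambda_H^0(b+yJ_1)\quad(k\ge2).$$
So $\Delta_\tau w_k\ge0$ by the induction hypothesis and the assumption $h_1\in\mathcal C$.

By (14), part 1 of Lemma 8, and $\tilde w_1\ge0$, the last term of (13) satisfies
$$\Delta_s(C_{1k}w_1)=\tilde w_1\,\Delta_sC_{1k}+C_{1k}\,\Delta_sw_1\ge C_{1k}\,\Delta_sw_1.$$
For $k=1$, Lemma 8 gives $\Delta_sw_1\ge0$. For $k\ge2$, the right side is then non-negative, and Lemma 8 gives $\Delta_sw_k\ge0$. At $s=0$, this is (6).

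Taking $\tilde a=-a$ in (6) and using (9), we obtain
$$0\le w_1(t,z)\le w_1(t,-z)\qquad\text{for all }t\in[0,1]\text{ and }z\ge0.\tag{15}$$

**Step 3: Proof of (7).** We use induction on $n$ and on the number of non-zero coordinates of $a\ge0$. The case $a=0$ is trivial, so assume $a_1>0$. Define the bounded continuous function
$$O(t,z)=(M-L)(t,z)-(M-L)(t,-z).$$
Since $\partial_1\ell$ is odd, $\mathcal L$ commutes with the reflection $z\mapsto-z$. So (11) and (15) give
$$\partial_tO-\mathcal LO=\tfrac12\big(w_1(t,-z)^2-w_1(t,z)^2\big)\ge0\qquad\text{for }z\ge0.$$

Run $\xi$ from $a_1$ with drift $\partial_1\ell$. Stop it at the first time $\tau_0$ at which $\xi_s=0$ or $s=1$. Then $O(1-s,\xi_s,b)$, stopped at $\tau_0$, is a bounded supermartingale.

If $\tau_0<1$, its terminal value is non-negative by (9) and the induction hypothesis for the field $(0,b)$. If $\tau_0=1$, the terms $h_1$ cancel in (10). The terminal value is then non-negative by the induction hypothesis for $n-1$ spins in the field $b+\xi_1J_1\ge0$. Therefore $O(1,a)\ge0$, which is (7). ∎

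## V. Proofs of Equality between Ribbons and Contraction Coefficients

To prove statement 3 of Theorem 2, we optimize one function at a time, as in Boyd's power method for operator norms [31]. Theorem 6 bounds these non-linear iterates by the iterates of a linear scheme, a variant of alternating conditional expectations [30]. Statement 2 forces the linear iterates to vanish.

### A. Updates at One Spin

Let $P$ be any GHS ferromagnet. Deleting spin $i$ leaves a GHS ferromagnet, which we mark by the superscript $(i)$. To see that $Z^{(i)}$ is finite, note that $\int Z^{(i)}(b+xJ_i)\,\mu_i(dx)<\infty$, that $\mu_i$ is even, and that
$$2Z^{(i)}(b)\le Z^{(i)}(b+xJ_i)+Z^{(i)}(b-xJ_i).$$

Given $X_i=x$, the other spins have law $P^{(i)}_{xJ_i}$. For a family $f=(f_j)$ of functions with linear growth, put $F=\sum_{j\ne i}f_j(x_j)$. For all $x\in\mathbb R$, define
$$N_if(x)=\Lambda_F^{(i)}(xJ_i),\qquad T_if(x)=M_F^{(i)}(xJ_i).$$
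These are smooth versions of $\log\mathbb E[e^F|X_i=x]$ and $\mathbb E[F|X_i=x]$.

Write $\check h(x)=h(-x)$. Call a triple $(f,h,g)$ of functions on $\mathbb R$ *admissible* if:

- (a) $h,g\in\mathcal C$, and $g$ is odd;
- (b) $h(x)-h(-x)\le2g(x)$ for $x\ge0$;
- (c) $h-f$ and $f-\check h$ are non-decreasing.

Positive multiples of admissible triples are admissible. By (c), $f(x)-f(0)$ lies between $h(x)-h(0)$ and $h(-x)-h(0)$. Hence
$$|f(x)-f(0)|\le h(|x|)-h(-|x|)\le2g(|x|).\tag{16}$$

**Lemma 9** (Updates Preserve Admissibility). *If $(f_j,h_j,g_j)$ is admissible for every $j\ne i$, then so is $(N_if,N_ih,T_ig)$.*

**Proof.** We drop the superscript $(i)$, and let $F,H,G$ be the sums over $j\ne i$. We have $(N_ih)'(x)=J_i\cdot\nabla\Lambda_H(xJ_i)$ with $J_i\ge0$. So (6) shows that $N_ih$ satisfies the derivative inequalities that define $\mathcal C$.

Since $\epsilon^{-1}\nabla\Lambda_{\epsilon G}\to\nabla M_G$ as $\epsilon\to0$, the same inequalities hold for $T_ig$. This function is odd by symmetry. It is non-decreasing and concave on $[0,\infty)$, so it has linear growth.

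For $x\ge0$, inequality (7) and part 2 of Proposition 1 give
$$N_ih(x)-N_ih(-x)\le\sum_{j\ne i}\mathbb E_{xJ_i}\big[h_j(X_j)-h_j(-X_j)\big]\le2\,T_ig(x).$$
This is (b). As $N_ih$ is monotone, it also shows that $N_ih$ has linear growth. This completes (a).

The function $e^{H-F}$ is non-decreasing in each coordinate. By the FKG inequality for $e^FP_a$, every spin has at least as large a mean under the law proportional to $e^HP_a$ as under the law proportional to $e^FP_a$. That is, $\nabla\Lambda_F\le\nabla\Lambda_H$ everywhere. So $N_ih-N_if$ is non-decreasing, and likewise $N_if-N_i\check h$ is non-decreasing. By symmetry, $N_i\check h(x)=N_ih(-x)$. This proves (c). ∎

### B. Proof of Theorem 2

Sums below are over $i\in S$, and $\|\cdot\|$ is the norm of $L^2(P)$.

**$4\Rightarrow1\Rightarrow2$.** Let $F$ be bounded with mean zero, and let $R=(1+\epsilon F)P$. Then $dR_i/dP_i=1+\epsilon\,\mathbb E[F|X_i]$. Letting $\epsilon\to0$, either of statements 1 and 4 gives
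$$\sum_ip_i^{-1}\|\mathbb E[F|X_i]\|^2\le\|F\|^2.\tag{17}$$
By density, (17) holds for all mean-zero $F\in L^2(P)$. Choosing $F=dR/dP-1$ gives statement 1. Choosing $F=\sum_ig_i(X_i)$ gives
$$\|F\|^2=\sum_i\langle g_i,\mathbb E[F|X_i]\rangle\le\Big(\sum_ip_i\|g_i\|^2\Big)^{1/2}\|F\|,$$
which is statement 2.

**$2\Rightarrow3$.** Fix $q_i>p_i$. For families with linear growth, define
$$\Gamma(f)=\log\mathbb E\big[e^{\sum_if_i(X_i)}\big]-\sum_i\frac1{q_i}\log\mathbb E\big[e^{q_if_i(X_i)}\big].$$
Adding constants to the $f_i$ does not change $\Gamma$. We claim that $\Gamma(f)\le0$ whenever all $f_i$ are $K$-Lipschitz for some $K$.

Start from the admissible triples $(f_i,Kx,Kx)$ for $i\in S$, and $(0,0,0)$ for $i\notin S$. Visit the indices of $S$ cyclically. On a visit to $i$, make the replacement
$$(f_i,h_i,g_i)\leftarrow\frac1{q_i-1}\,(N_if,\,N_ih,\,T_ig).$$
By Lemma 9, the triples $(f_i^{(m)},h_i^{(m)},g_i^{(m)})$ obtained after $m$ updates are admissible.

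*The value of $\Gamma$ does not decrease.* Let $q_i'=q_i/(q_i-1)$. Hölder's inequality gives
$$\mathbb E\big[e^{\sum_jf_j}\big]=\mathbb E\big[e^{f_i+N_if}\big]\le\|e^{f_i}\|_{q_i}\,\|e^{N_if}\|_{q_i'},$$
with equality when $f_i=N_if/(q_i-1)$. So each update maximizes $\Gamma$ over $f_i$.

*The linear iterates tend to zero.* Put $r_i=(q_i-1)g_i-T_ig$ and
$$Q(g)=\sum_iq_i\|g_i\|^2-\Big\|\sum_ig_i\Big\|^2=\sum_i\langle g_i,r_i\rangle.$$
For odd $g_i$, statement 2 gives
$$Q(g)\ge c\sum_i\|g_i\|^2,\qquad c=\min_i(q_i-p_i)>0.\tag{18}$$
An update that changes $g_i$ by $\delta$ lowers $Q$ by $(q_i-1)\|\delta\|^2$. Since $Q\ge0$ along the iteration, the increments tend to zero in $L^2$.

The residual $r_i$ vanishes just after each visit to $i$. Each of the next $|S|-1$ updates changes it by at most the norm of an increment. Hence all residuals tend to zero. By (18) and the Cauchy-Schwarz inequality, $c^2\sum_i\|g_i\|^2\le\sum_i\|r_i\|^2$. So $\|g_i^{(m)}\|\to0$.

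*The non-linear iterates tend to constants.* Choose $x_0>0$ with $P(X_i\ge x_0)>0$ for all $i$. Monotonicity gives
$$g_i^{(m)}(x_0)^2\,P(X_i\ge x_0)\le\|g_i^{(m)}\|^2\to0.$$
Concavity and monotonicity give $g_i^{(m)}(x)\le g_i^{(m)}(x_0)(1+x/x_0)$ for $x\ge0$. By (16), there are numbers $\epsilon_m\to0$ such that
$$|f_i^{(m)}(x)-f_i^{(m)}(0)|\le\epsilon_m(1+|x|)\qquad\text{for all }x.$$
All exponential moments of $P$ are finite, so dominated convergence gives $\Gamma(f^{(m)})\to0$. Since $\Gamma(f)\le\Gamma(f^{(m)})$, the claim follows.

A bounded measurable function is a $P_i$-almost everywhere limit of uniformly bounded Lipschitz functions. So $\Gamma(f)\le0$ for all bounded measurable $f_i$. Letting $q_i\downarrow p_i$ proves statement 3 when each $|u_i|$ is bounded above and away from zero. Truncating $|u_i|$ to $[1/m,m]$ and letting $m\to\infty$ proves it in general.

**$3\Rightarrow4$.** Recall the Donsker-Varadhan formula $D(R\|P)=\sup_\phi\{\mathbb E_R[\phi]-\log\mathbb E_P[e^\phi]\}$, where $\phi$ ranges over bounded measurable functions. Take $\phi=\sum_i\phi_i(x_i)/p_i$. Statement 3 gives
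$$D(R\|P)\ge\sum_i\frac1{p_i}\big(\mathbb E_{R_i}[\phi_i]-\log\mathbb E_{P_i}[e^{\phi_i}]\big).$$
Taking the supremum over each $\phi_i$ gives statement 4. ∎

### C. Proofs of Corollaries 3 and 4

**Proof of Corollary 3.** Let $X=X_1$, $Y=X_2$, and $S=\{1,2\}$. Let $\rho_o\le\rho$ be the supremum of the correlations between odd functions of $X$ and odd functions of $Y$. Statement 2 of Theorem 2 holds exactly when
$$(p_1-1)(p_2-1)\ge\rho_o^2.\tag{19}$$

Given $R_X\ll P_X$, let $R$ have density $\frac{dR_X}{dP_X}(x_1)$ with respect to $P$. Then $D(R\|P)=D(R_X\|P_X)$. So statement 4 gives
$$\eta_{\mathsf{KL}}(P_X,P_{Y|X})\le\frac{p_2(p_1-1)}{p_1}.$$
Take $p_1=1+\rho_o^2/(p_2-1)$ and let $p_2\to\infty$. With (2), we get $\eta_{\mathsf{KL}}\le\rho_o^2\le\rho^2\le\eta_{\mathsf{KL}}$. All these quantities are therefore equal. The same argument applies with $X$ and $Y$ exchanged.

By duality, the hypercontractive inequality is statement 3 with $p_1=p$ and $p_2=q/(q-1)$. Since $\rho_o=\rho$, condition (19) becomes $p-1\ge\rho^2(q-1)$. ∎

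**Proof of Corollary 4.** Both constants are at least $1$, as is seen by perturbing one spin. Apply the equivalence of statements 2 and 4 with all $p_i=C$. Odd functions on $\{-1,1\}$ are linear, which gives the last assertion. ∎

## VI. Proof of the Gaussian Noise Dichotomy

**Proof of Theorem 5, part 1.** We first check that $X$ has finite exponential moments. This is clear when its support is bounded. Otherwise, integrability of $e^{-V}$ gives $V'(x_0)>0$ for some $x_0>0$. Convexity and $V'(0)=0$ then give $V'(x)\ge xV'(x_0)/x_0$ for $x\ge x_0$, so $X$ has sub-Gaussian tails.

The law of $(X,Y)$ is proportional to
$$e^{xy/\sigma^2}\cdot e^{-x^2/(2\sigma^2)}P_X(dx)\cdot e^{-y^2/(2\sigma^2)}dy.$$
It is therefore a GHS ferromagnet, and Corollary 3 gives the equalities without the power constraint.

For bounded odd $g$, the law $R_X=(1+\epsilon g)P_X$ has the same second moment as $P_X$. As $\epsilon\to0$, its ratio in (1) tends to $\|\mathbb E[g(X)|Y]\|^2/\|g(X)\|^2$. The supremum of this quantity over bounded odd $g$ is $\rho_o^2$, which equals $\rho^2$ by the proof of Corollary 3. Hence $\rho^2\le\eta^{(\theta)}_{\mathsf{KL}}\le\eta_{\mathsf{KL}}=\rho^2$. ∎

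**Proof of Theorem 5, part 2.** Integrability forces $\kappa\ge0$. So $V$ is convex, and $\kappa\le V''\le V''(0)$. We use the following standard facts [32]:

- A log-concave law has $C_{\mathsf P}<\infty$.
- If $V''\ge\kappa>0$, then $C_{\mathsf{LS}}\le1/\kappa$, and the Brascamp-Lieb inequality $\operatorname{Var}(\phi)\le\mathbb E[\phi'^2/V'']$ holds.
- If $V''\ge\kappa>0$, the Poincaré constant is attained by a non-zero solution of $\phi''-V'\phi'=-\phi/C_{\mathsf P}$.

Suppose $\kappa>0$. By uniqueness for the last equation, the derivative of the extremal function $\phi$ cannot vanish on an interval. Since $V''>\kappa$ near the origin, the Brascamp-Lieb inequality gives $C_{\mathsf P}<1/\kappa$. If $\kappa=0$, we use $C_{\mathsf P}<\infty$ and $\eta_{\mathsf{KL}}\le1$ instead. In both cases, (3) gives
$$\eta_{\chi^2}<\frac1{1+\kappa\sigma^2},\qquad\eta_{\mathsf{KL}}\le\frac1{1+\kappa\sigma^2}.$$

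It remains to bound $\eta_{\mathsf{KL}}$ from below. The density of $Y$ is $p_Y(y)=\mathbb E[e^{-V(y+W)}]$. From $V(y+w)\ge V(y)+V'(y)w+\frac12\kappa w^2$, we get
$$-\log p_Y(y)\ge V(y)-\frac{\sigma^2V'(y)^2}{2(1+\kappa\sigma^2)}.$$
By l'Hôpital's rule, $V'(y)^2/V(y)\to2\kappa$ as $|y|\to\infty$. So for each $\epsilon>0$, there is a constant $K_\epsilon$ such that
$$-\log p_Y\ge\Big(\frac1{1+\kappa\sigma^2}-\epsilon\Big)V-K_\epsilon.$$

Take $R_X=\mathcal N(m,1)$. The differential entropies of $R_X$ and $R_Y$ do not depend on $m$. Since $V''$ is bounded, the mean of $V$ under either law is $V(m)+O(1)$. Thus
$$D(R_X\|P_X)=V(m)+O(1),\qquad D(R_Y\|P_Y)\ge\Big(\frac1{1+\kappa\sigma^2}-\epsilon\Big)V(m)-O(1).$$
Let $m\to\infty$, and then $\epsilon\to0$. ∎

## VII. Conclusion

For zero-field GHS ferromagnets, Theorem 2 shows that the linear inequalities between single-spin divergences and the joint divergence are the same for KL and $\chi^2$-divergence. This accounts for the binary and Gaussian cases of equality in [1]. It also extends the Gaussian noise result of [1] to all GHS sources. The underlying fact is Theorem 6, which lets a linear iteration control a non-linear one.

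Two questions remain open. The first is whether Theorem 2 holds for marginals on blocks of spins. Our argument does not reach this case, because Theorem 6 concerns only sums of single-spin functions. The second is to describe all sources with $\eta_{\mathsf{KL}}=\eta_{\chi^2}$ in Gaussian noise of every variance. We have not shown that membership in $\mathcal G$ is necessary. Uniform laws on three or more equally spaced points lie outside $\mathcal G$ and are a natural test.

## Appendix A: Proof of Part 1 of Lemma 7

Let $A=\operatorname{diag}(\kappa)-J$, and let $e_1$ be the first basis vector. Put $v=A^{-1}e_1$, $\alpha=v_1>0$, and $d_t=t+(1-t)\alpha>0$. Define
$$\Sigma_t=A^{-1}-\frac{1-t}{d_t}\,vv^T.$$
For $t>0$, the Sherman-Morrison formula shows that $\Sigma_t$ is the inverse of $A+(1/t-1)e_1e_1^T$. Moreover, $\Sigma_te_1=tv/d_t$ and $\det\Sigma_t=t/(d_t\det A)$.

Write $\bar b=(0,b)$ and $U(x)=\sum_jU_j(x_j)$. Completing the square gives, for $0\le t\le1$,
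$$\Phi_t[G](z)=e^{\Psi_t(z)}\,\mathbb E\big[(Ge^{-U})(m_t(z)+\Sigma_t^{1/2}\zeta)\big],$$
where $\zeta$ is a standard Gaussian vector, $m_t(z)=yv/d_t+\Sigma_t\bar b$, and
$$\Psi_t(z)=\frac{\alpha-1}{2d_t}\,y^2+\frac{y\,v\cdot\bar b}{d_t}+\frac12\bar b^T\Sigma_t\bar b-\frac12\log d_t+\text{const}.$$
The coefficients of $\Psi_t$, $m_t$, and $\Sigma_t^{1/2}$ are continuous on $[0,1]$.

Let $F$ be $-U$ or $H-U$. Each derivative of positive order of $m\mapsto\log\mathbb E[e^{F(m+\Sigma_t^{1/2}\zeta)}]$ is a polynomial in tilted averages of products of derivatives of $F$. Since $F$ is tame, these derivatives are bounded. They are continuous in $(t,m)$ by dominated convergence. This proves the claims about $\partial_1\ell$, $C_{jk}$, $w_k$, and $\partial_1w_1$.

Finally, $L-M$ is continuous, and it is unchanged if we subtract the constants $H(m)$ from $H$ and $U(m)$ from $U$. After these subtractions, both functions are $O(\|\zeta\|)$ at $m+\Sigma_t^{1/2}\zeta$, uniformly in $(t,m)$. So $L-M$ is bounded. ∎

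## Appendix B: Reduction of Theorem 6 to the Regular Case

The quantities in (6) and (7) are continuous functions of finitely many integrals. These are the integrals of $1$, $x_k$, $H$, $e^H$, and $x_ke^H$ against the unnormalized measures (5). It therefore suffices to approximate these integrals, which we do in three steps.

Firstly, let $h\in\mathcal C$, and let $\omega_m$ be a smooth probability density supported in $[0,1/m]$. Define $h_m$ by $h_m(0)=h(0)$ and
$$h_m'(x)=\int\min\{h'(x+v),m\}\,\omega_m(v)\,dv.$$
This function is tame. It lies in $\mathcal C$, because $|\tilde x|\le x$ implies $|\tilde x+v|\le x+v$ for $v\ge0$. Also, $h_m\to h$ pointwise, and $|h_m(x)-h(0)|\le h(|x|+1)-h(-|x|)$. By dominated convergence, we may assume that the $h_j$ are tame.

Secondly, we may restrict each $\mu_j$ to $[-m,m]$ and let $m\to\infty$. By dominated convergence, we may assume that the supports are bounded. The $\mu_j$ are then finite measures.

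Thirdly, replace $\mu_j$ by its convolution with $\mathcal N(0,\epsilon)$. Up to a constant, the new potential is
$$\frac{x^2}{2\epsilon}-K_j\Big(\frac x\epsilon\Big),\qquad K_j(a)=\log\int e^{au-u^2/(2\epsilon)}\mu_j(du).$$
The function $K_j$ is even, and it is tame because the support is bounded. By part 3 of Proposition 1 with $n=1$, $K_j''$ is non-increasing on $[0,\infty)$. So the new measures lie in $\mathcal G$, and for small $\epsilon$ they define a regular ferromagnet. The integrands, including the interaction factor, are continuous and bounded by $Ke^{K\|x\|^2}$ for some $K$. Hence the integrals converge as $\epsilon\to0$. ∎

## Appendix C: Fields and Negative Interactions

**An external field.** Let $X\in\{-1,1\}$ with $P(X=1)=\epsilon$. Let $Y$ be the output of a binary symmetric channel with fixed crossover probability $\delta\in(0,\frac12)$. This is a ferromagnetic pair with a field on $X$. As $\epsilon\to0$,
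$$\rho^2=(1-2\delta)^2\,\frac{\operatorname{Var}(X)}{\operatorname{Var}(Y)}=O(\epsilon).$$
Taking $R_X$ to be the point mass at $1$ gives $\eta_{\mathsf{KL}}\ge c/\log(1/\epsilon)$ for some $c>0$. So equality fails for small $\epsilon$. The growth of the ratio is visible in the plots of [1].

**Negative interactions.** On $\{-1,1\}^6$, consider the law
$$P(x)\propto\exp\Big(-\gamma\,(x_1+x_2+x_3+x_4-2x_5-2x_6)^2+\frac{\log2}2\,x_5x_6\Big).$$
It has only pair interactions and no field. As $\gamma\to\infty$, the law of $(X_1,\dots,X_4)$ tends to the uniform law on the eight vectors with $x_1x_2x_3x_4=1$. The covariance matrix of these four spins therefore tends to the identity.

Take $S=\{1,2,3,4\}$ and $p_i=5/4$. With $F=dR/dP-1$, we have $\chi^2(R_i\|P_i)=\langle F,X_i\rangle^2$. So statement 1 of Theorem 2 holds for large $\gamma$.

Now let $R$ be $P$ conditioned on $X_1=\dots=X_4=1$. The left side of statement 4 equals $\frac{16}5\log2$, while the right side tends to $3\log2$. So statement 4 fails for large $\gamma$.
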